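# OffGrid: The Cost of Certifying Temperatures That Were Never Calibrated

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployment contract may authorize a range of sampling temperatures, while the auditor of a closed model holds reference samples at only a few of them. We determine what it costs to certify the others, and find that the cost depends on arithmetic. Suppose that a probe has $k$ outcomes and one temperature is calibrated. If the service is colder by a factor $a/b$ in lowest terms, the optimal number of samples at fixed accuracy is $\Theta(k^{1-1/(2a+2b-1)})$. If the factor is irrational, it is $k^{1+o(1)}$. Against calibration at temperature $1$, certifying $0.5$ thus costs $k^{4/5}$, certifying $0.7$ costs $k^{32/33}$, and certifying $0.99$ costs more still. For a whole interval of temperatures, no fixed grid saves a power of $k$. However, $\Theta(\log k)$ calibrated temperatures are necessary and sufficient to come within a small power of $k^{2/3}$, the cost of auditing a calibrated temperature. The construction behind the last result also reduces the grid needed for whole agent episodes from polynomial to logarithmic in the audit size.

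## 1 Introduction

Users of a language-model service often want to check that it runs the advertised model. Providers may change serving settings legitimately, so Lu et al. (2026) attach a *deployment contract* to the claim. Their verifier, CertClaim, samples the claimed model in each authorized configuration (a *cell*) and rejects only if every cell is refuted.

Temperature is continuous, so it cannot be calibrated exhaustively. An auditor with the weights can compute any temperature. An auditor of a closed model has only samples. Lu et al. cover the range with a grid and bound the extra false accusations by the distance to the nearest cell. This treats an uncalibrated temperature as an unknown perturbation of its neighbor, although the calibrated distribution determines it completely. We therefore ask: *how many samples, and how many cells, does it take to certify a temperature that was never calibrated?*

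There are two obstacles. First, an audit with far fewer than $k$ samples sees most outcomes zero times, so it cannot estimate their probabilities and re-temper them (Challenge 1). Second, temperatures are related through unknown normalizing constants (Challenge 2). We address the first with statistics based on repeated outcomes and with signed combinations of cells. We address the second by keeping the claim whenever some admissible value of the constants explains the data. We call the resulting verifiers OffGrid.

We make four contributions. (1) With one cell, we find the optimal budget for every colder rational temperature, up to constants, in both the number of outcomes and the accuracy. (2) We prove that any temperature outside the rational span of the cells, measured in inverse temperature, needs a nearly linear budget. (3) We prove that $\Theta(\log k)$ cells are necessary and sufficient to audit an interval at nearly the calibrated cost. (4) For agent episodes and arbitrary evidence channels, we reduce the grid size of Lu et al. from a square root to a logarithm of the audit size.

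## 2 Related Work

### 2.1 Model Auditing under Temperature Changes

**Tests against Sampled References.** MET (Gao et al., 2025) and RUT (Zhu et al., 2026) compare a service with reference responses, and CertClaim repeats such a comparison in every cell. Their exact guarantees apply to configurations that were sampled.

**Temperature-aware Audits.** API-TAIL (Mei et al., 2026) fits an effective temperature before looking for atypical responses, but it needs the weights of the claimed model. IRIS (Zhang et al., 2026) analyzes how weakly a small temperature change separates from the reference. Neither determines the cost of verification from samples taken at other temperatures.

### 2.2 Distribution Testing

Testing equality of two unknown distributions (Batu et al., 2013; P. Valiant, 2011) takes $\Theta(\max\{k^{2/3}\varepsilon^{-4/3},k^{1/2}\varepsilon^{-2}\})$ samples at distance $\varepsilon$ (Chan et al., 2014). The same budget tests whether one distribution is a mixture of two others (Aliakbarpour et al., 2019). These relations are linear, whereas a temperature change is not. Estimating $\sum_i p_i^\beta$ for $\beta>1$ takes $\Theta(k^{1-1/\beta})$ samples for integer $\beta$ and nearly linearly many otherwise (Acharya et al., 2017). In our problem every rational ratio above one admits a power saving, and its denominator enters the exponent.

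## 3 Revisiting Calibration over a Temperature Grid

**Can We Simply Refine the Grid?** Corollary 1 and Example 2 of Lu et al. bound the false-accusation rate of an audit of size $n$ by the nominal level plus a term proportional to $h\sqrt n$, where $h$ is the mesh. At $n=k^{2/3}$, this bound calls for order $k^{1/3}$ cells. The calibration then uses order $k$ samples in total, enough to learn a distribution outright.

**Can We Simply Add a Tolerance?** One could accept whatever is close to a cell in total variation. With a constant tolerance, such a test needs $\Omega(k/\log k)$ samples (G. Valiant and P. Valiant, 2017).

Both remedies discard the exact relation between temperatures, which the next section uses.

## 4 Methodology

### 4.1 Preliminaries

**Problem Setting.** On a fixed probe, the claimed model has unknown logits $z\in\mathbb R^k$. At inverse temperature $\beta>0$ it samples from
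$$p_\beta(i)=e^{\beta z_i}/Z(\beta),\qquad Z(\beta)=\sum_i e^{\beta z_i}.$$
The contract authorizes a set $I$ of inverse temperatures, and the cells form a finite set $\mathcal G$. The service samples from an arbitrary distribution $q$. A verifier with *budget* $n$ receives $n$ independent samples from $q$ and from each cell.

**Desired Properties.** Fix $\alpha\in(0,1/3]$ and $0<\varepsilon\le1/20$.

**Definition 1 (Certification Cost).** A verifier is *valid* if, for every $z$, it rejects with probability at most $\alpha$ whenever $q=p_\beta$ for some $\beta\in I$. It is *complete* if, for every $z$, it rejects with probability at least $1-\alpha$ whenever $\mathrm{TV}(q,p_\beta)\ge\varepsilon$ for all $\beta\in I$. We write $N(\mathcal G,I)$ for the least budget of a valid and complete verifier.

A majority vote changes $\alpha$ at a constant cost, and constants may depend on $\alpha$. Rescaling $z$ shows that only ratios of temperatures matter.

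### 4.2 Verification from One Cell via Repeated Outcomes

Let $\mathcal G=\{1\}$, $I=\{a/b\}$ with $a\ge b$, and $p=p_1$. Put $x_i=np_i$, $y_i=nq_i$ and $\lambda=n/k$. An honest service satisfies $y_i^b=cx_i^a$ for all $i$, with one unknown constant $c$. This is a polynomial relation, so it has unbiased estimators (Challenge 1).

Draw five independent samples of size $\mathrm{Poisson}(n)$. Two come from $p$, with counts $X^{(1)},X^{(2)}$, and three come from $q$, with counts $Y^{(0)},Y^{(1)},Y^{(2)}$. Writing $(X)_a=X(X-1)\cdots(X-a+1)$, define
$$W_i=(1+Y_i^{(0)})^{1-2b},\qquad \widehat S(c)=\sum_i W_i\prod_{s=1}^2\Big[(Y_i^{(s)})_b-c\,(X_i^{(s)})_a\Big].$$
The weights damp frequent outcomes. To avoid estimating $c$ (Challenge 2), we reject if and only if
$$\min_{0\le c\le\bar c}\widehat S(c)>\tau,\qquad \bar c=\lambda^{b-a},\qquad \tau=\tau_0\,\varepsilon^{2b}n\lambda^{2b-1},\tag{1}$$
where $\tau_0>0$ is a small constant depending on $b$.

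### 4.3 Verification from a Grid via Virtual Cells

**Definition 2 (Virtual Cell).** A virtual cell is a combination $\sum_j\gamma_jp_{\beta_j}$ of cells with real weights summing to one. With $\Gamma=\sum_j\gamma_j^+\ge1$, its two test distributions are
$$Q_\gamma=\frac{q+\sum_j\gamma_j^-p_{\beta_j}}{\Gamma},\qquad P_\gamma=\frac{\sum_j\gamma_j^+p_{\beta_j}}{\Gamma}.$$

Both are probability distributions that the auditor can sample, and
$$Q_\gamma-P_\gamma=\frac1\Gamma\Big(q-\sum_j\gamma_jp_{\beta_j}\Big).\tag{2}$$
An ordinary two-sample test can therefore compare the service with a signed combination of cells.

The verifier has three steps. It estimates the normalizing constants roughly from collisions between neighboring cells. It then forms an interpolating virtual cell for each temperature and each set of constants on a fine net near the estimate. Finally, it rejects if all these virtual cells are refuted. Appendix B.4 gives the parameters.

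## 5 Theoretical Analyses

All proofs are in Appendix B.

### 5.1 The Cost of One Uncalibrated Temperature

**Theorem 1 (Rational Temperatures).** *Let $a\ge b\ge1$ be coprime. There is a constant $C$ such that, for all $\varepsilon\le1/20$ and $k\ge\varepsilon^{-C}$,*
$$N(\{1\},\{a/b\})=\Theta\Big(k\,(k\varepsilon^{4b})^{-1/(2a+2b-1)}\Big).$$
*Verifier (1) attains this bound. The constants depend only on $a$, $b$ and $\alpha$.*

The case $a=b=1$ recovers the closeness-testing rate $k^{2/3}\varepsilon^{-4/3}$. For calibration at temperature $1$, the table gives the exponent of $k$ at fixed $\varepsilon$. Its last entry comes from Theorem 2.

| Served temperature | 1 | 0.5 | 0.25 | 0.75 | 0.6 | 0.7 | 0.99 | $1/\sqrt2$ |
|---|---|---|---|---|---|---|---|---|
| Exponent | 2/3 | 4/5 | 8/9 | 12/13 | 14/15 | 32/33 | 396/397 | 1 |

Informally, a substitute can imitate all moments of degree below $2a$. The first useful evidence is the number of outcomes seen $2a$ times in calibration, which changes by about $k\lambda^{2a}$. The model may also have about $n$ outcomes of probability $1/n$ at the served temperature. They add a variance of $n\lambda^{2a-2b}$ to that number. Signal exceeds noise when $k\lambda^{2a+2b-1}\gtrsim1$.

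### 5.2 The Failure of Every Fixed Grid

**Theorem 2 (Temperatures outside the Rational Span).** *Fix $\mathcal G$, $I$ and $\varepsilon$. If some $\beta\in I$ is not a rational linear combination of the elements of $\mathcal G$, then $N(\mathcal G,I)\ge k^{1-o(1)}$. If $I$ is bounded and $\inf I\ge\min\mathcal G$, then $N(\mathcal G,I)=O(k\log k)$.*

With one cell, the exponent is thus $1$ at every irrational $\beta>1$ and smaller at every rational one. Like Thomae's function, it is discontinuous exactly at the rationals. Moreover, a rational span is countable. No fixed grid, however fine, can therefore audit an interval with a power saving.

### 5.3 The Number of Cells That an Interval Needs

**Theorem 3 (Logarithmic Grids).** *Fix $\varepsilon$ and $I=[\beta_-,\beta_+]$ with $\beta_->0$ and $\vartheta=\beta_+/\beta_->1$. The following hold for all large $k$.*

1. *For every $\eta>0$, an equally spaced grid $\mathcal G\subset I$ of $O_\eta(\log k)$ cells has $N(\mathcal G,I)\le k^{2/3+\eta}$.*
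2. *For every $0<\eta<1/(18\vartheta+3)$ there is $c>0$ such that every $\mathcal G\subset I$ with at most $c\log k$ cells has $N(\mathcal G,I)>k^{2/3+\eta}$.*

For small $\eta$, the least number of cells permitting budget $k^{2/3+\eta}$ is therefore $\Theta(\log k)$. The total number of samples is then $O(k^{2/3+\eta}\log k)$, against order $k$ for the grid of Section 3.

## 6 Conclusion

With few cells, the cost of certifying an uncalibrated temperature is governed by its algebraic relations with the calibrated ones. With logarithmically many cells, interpolation removes this dependence and nearly restores the cost of ordinary closeness testing. Fewer cells cannot do so, wherever in the authorized interval they are placed.

## References

- Acharya, J., Orlitsky, A., Suresh, A. T., and Tyagi, H. Estimating Rényi entropy of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.
- Aliakbarpour, M., Kumar, R., and Rubinfeld, R. Testing mixtures of discrete distributions. *COLT*, 2019.
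- Baak, M., Gadatsch, S., Harrington, R., and Verkerke, W. Interpolation between multi-dimensional histograms using a new non-linear moment morphing method. *Nucl. Instrum. Methods A*, 2015.
- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. Testing closeness of discrete distributions. *J. ACM*, 2013.
- Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- Coppersmith, D. and Rivlin, T. J. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992.
- Diakonikolas, I. and Kane, D. M. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
- Gao, I., Liang, P., and Guestrin, C. Model equality testing: Which model is this API serving? *ICLR*, 2025.
- Lu, J., et al. CertClaim: Towards certified model-claim verification for coding-agent services. arXiv:2611.01950, 2026.
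- Mei, H., et al. API-TAIL: Detecting model substitution in LLM APIs through temperature-aligned likelihood tails. arXiv:2610.36801, 2026.
- Valiant, G. and Valiant, P. Estimating the unseen: Improved estimators for entropy and other properties. *J. ACM*, 2017.
- Valiant, P. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.
- Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- Zhang, Y., Zhang, Z.-H., and Qin, H. Which model is actually serving you? IRIS. arXiv:2607.20860, 2026.
- Zhu, X., et al. Auditing black-box LLM APIs with a rank-based uniformity test. *ICLR*, 2026.

## A Further Theoretical Results

Virtual cells also apply to whole agent episodes. Let an episode be a text transcript with at most $T$ sampled tokens, interleaved with environment steps whose rules do not depend on $\beta$. Write $p_\beta$ for its law, and let $I$ be a compact interval. As in Example 2 of Lu et al., assume that the variance of the sampled token's logit is at most $\bar v$ in every context. We assume this for all $\beta$ within $1/\sqrt{T\bar v}$ of $I$.

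**Proposition 1 (Virtual Cells for Episodes).** *For $K\ge1$ and $\delta\in(0,1)$, there is a grid of at most*
$$4\big\lceil |I|\sqrt{T\bar v}\,\big\rceil\big\lceil\log_2(3K/\delta)\big\rceil$$
*cells with the following property. Every $\beta\in I$ has a virtual cell, with weights independent of the model, such that $\Gamma\le3/2$ and $\mathrm{TV}(p_\beta,\sum_j\gamma_jp_{\beta_j})\le\delta/K$.*

*Consequently, any level-$\alpha$ two-sample test on $K$ draws from each of $Q_\gamma$ and $P_\gamma$ rejects the honest service $q=p_\beta$ with probability at most $\alpha+\delta$.*

By (2), a substitute keeps at least two thirds of its total-variation separation, up to $\delta/K$. The nearest-cell bound of Lu et al. needs order $|I|\sqrt{KT\bar v}/\delta$ cells for the same false-accusation guarantee.

## B Proofs

The notation $\lesssim$ hides constants that depend only on the parameters fixed in the theorem being proved.

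### B.1 Auxiliary Lemmas

**Lemma 1 (Three Points).** *Let $U$ be positive and continuous on $[0,\bar c]$. Let $E$ be a random polynomial of degree at most two with $\mathbb E\,E(c)^2\le\xi U(c)^2$ for all $c$. Then $\mathbb E\sup_c|E(c)|/U(c)\le3\sqrt\xi$.*

*Proof.* Put $r(c)=(1,c,c^2)/U(c)$ and choose $c_1,c_2,c_3$ maximizing $|\det(r(c_1),r(c_2),r(c_3))|$. By Cramer's rule, each $r(c)$ is a combination of the $r(c_j)$ with coefficients in $[-1,1]$. Hence $\sup|E|/U\le\sum_j|E(c_j)|/U(c_j)$. ∎

**Lemma 2 (Interpolation).** *Let the nodes $\beta_j$ lie in an interval of length $w$. Suppose that every real polynomial $P$ of degree at most $d$ is bounded on this interval by $\Lambda\max_j|P(\beta_j)|$. Then each $\beta$ in the interval has real weights $\ell_j(\beta)$, with sum $1$ and $\sum_j|\ell_j(\beta)|\le\Lambda$, such that*
$$\Big\|f(\beta)-\sum_j\ell_j(\beta)f(\beta_j)\Big\|_1\le(1+\Lambda)F\,2^{-d}$$
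*whenever $f$ has holomorphic coordinates and $\|f\|_1\le F$ on the closed disc of radius $w$ about the midpoint.*

*Proof.* The functional $(P(\beta_j))_j\mapsto P(\beta)$ has norm at most $\Lambda$. Its Hahn–Banach extension gives weights that reproduce all polynomials of degree at most $d$. By Cauchy's estimates, the degree-$d$ Taylor polynomial of $f$ at the midpoint has error at most $F\sum_{r>d}2^{-r}=F2^{-d}$ on the interval. ∎

For the lower bounds, fix cells $\beta_1,\dots,\beta_m$ and one $\beta\in I$. Put $\theta_0=1$ and $\theta_j=\beta_j/\beta$, and let $\theta_-$ and $\theta_+$ be the least and greatest of $\theta_0,\dots,\theta_m$. Give an outcome weight $u$ in $p_\beta$ and weight $v$ in $q$. Its weights in the $m+1$ sampled distributions are then
$$\psi(u,v)=(v,u^{\theta_1},\dots,u^{\theta_m}).$$

**Definition 3 (Masking Pair).** A masking pair of order $D$ and size $L\ge4$ consists of measures
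$$\nu_0=(1-\omega)\delta_{(1,1)}+\omega\mu_0,\qquad \nu_1=(1-\omega)\big(\tfrac13\delta_{(1,3)}+\tfrac23\delta_{(1,0)}\big)+\omega\mu_1$$
that give equal integrals to all monomials in $\psi$ of degree less than $D$. Here $0<\omega\le1/L$, the $\mu_s$ are probability measures on $(0,L]\times[0,L]$, and $\mu_0$ is supported on the diagonal $v=u$.

**Lemma 3 (Indistinguishability).** *Suppose that such a pair exists, and put $\sigma=20\varepsilon\le1$. Let $\lambda,H$ satisfy $H\ge L^2$, $\lambda H^{\theta_+}\le1$ and $\lambda k\ge C_0\log(m+2)$, for a large absolute constant $C_0$. If*
$$e^{4(m+1)}\,kH\lambda^D\,(L^2\sigma^2/H)^{D\theta_-}\le1/400,\tag{3}$$
*then $N(\mathcal G,I)>\lambda k/10$.*

*Proof.* *Step 1: two priors.* Under prior $s\in\{0,1\}$, draw the pairs $(u_i,v_i)$ independently as follows:

- with probability $1/2$, take $\sigma$ times a draw from $\nu_s$;
- with probability $1/H$, take $(H,H)$;
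- otherwise, take $(1,1)$.

Set $z_i=\beta^{-1}\log u_i$ and $q\propto v$. Under prior $0$ we have $q=p_\beta$.

Under prior $1$, let $G$ and $G'$ be the outcomes drawn from the atoms $(1,3)$ and $(1,0)$. An outcome lies in $G$ with probability $(1-\omega)/6\ge1/8$, and in $G'$ with twice that probability. Also $\mathbb Ev_i\le5/2$ and $v_i\le H\le1/\lambda$. By Chebyshev's inequality, except with probability $O(1/(\lambda k))$,
$$|G'|\ge|G|\ge k/9,\qquad \sum_iv_i\le3k.$$
Then $q(G)\ge\sigma/9$ and $q(G')=0$. For any $\beta'$, the distribution $p_{\beta'}$ takes a single value $t$ on $G\cup G'$. Therefore
$$\|q-p_{\beta'}\|_1\ge q(G)-t|G|+t|G'|\ge\sigma/9>2\varepsilon.$$

*Step 2: Poisson counts.* For each outcome, reveal independent Poisson counts with mean vector $\lambda\psi(u_i,v_i)$. Given their totals, these yield independent samples from $q$ and the cells. With high probability at least $k/3$ outcomes are of the third type, and then all $m+1$ totals exceed $\lambda k/10$ except with probability $(m+1)e^{-\Omega(\lambda k)}$.

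For large $C_0$, the exceptional events have total probability at most $0.05$ under each prior. A verifier with budget at most $\lambda k/10$ would thus force the two laws of the counts to have total variation at least $1/3-0.1>0.2$.

*Step 3: the counts are close.* Let $\Pi_s$ be the law of one outcome's count vector under prior $s$. Let $\mathsf P_x$ be the product Poisson mass function with mean vector $x$. Put $h=\lambda\psi(H,H)$, so that $h_j\le1$ and $\Pi_0\ge \mathsf P_h/H$.

The vector $\phi(x)=\mathsf P_x/\sqrt{\mathsf P_h}$ extends to complex $x$, and summing the exponential series gives
$$\|\phi(x)\|_2^2=\exp\sum_j\frac{|x_j-h_j|^2}{h_j}.$$
So $\|\phi(x)\|_2\le e^{2(m+1)}$ whenever $|x_j|\le\sqrt{h_j}$ for all $j$.

Take $x=\lambda\psi(\sigma u,\sigma v)$ with $u,v\le L$, and put
$$R=\lambda^{-1/2}\big(\sqrt H/(L\sigma)\big)^{\theta_-}\ge2.$$
Then $Rx_j\le\sqrt{h_j}$ for all $j$. By Cauchy's estimates for $t\mapsto\phi(tx)$, the degree-$r$ Taylor term of $\phi(x)$ has norm at most $e^{2(m+1)}R^{-r}$. The terms with $r<D$ integrate to zero against $\nu_1-\nu_0$. Hence
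$$\chi^2(\Pi_1\|\Pi_0)\le\frac H4\Big\|\int\phi\,d(\nu_1-\nu_0)\Big\|_2^2\le4He^{4(m+1)}R^{-2D}\le\frac1{100k},$$
where the last step is (3). The $k$-fold products have total variation at most $\frac12\sqrt{e^{0.01}-1}<0.06$. This contradicts Step 2. ∎

**Lemma 4 (Existence of Masking Pairs).** *A masking pair of order $D$ exists in each of the following cases:*

1. *$m=1$, $\theta_1=b/a$ in lowest terms, and $D=2a$;*
2. *$\beta$ is outside the rational span of the cells, and $D$ is arbitrary.*

*Proof.* The monomials of degree less than $D$ have the form $u^\kappa v^l$. Distinct ones are linearly independent on $Q=[1,2]^2$.

*Step 1: no nonzero combination is nonnegative on $Q$ and zero on its diagonal.* Suppose that $f=\sum c_{\kappa l}u^\kappa v^l$ is nonnegative on $Q$ and vanishes on the diagonal. Then $\partial_vf$ vanishes there too. Comparing powers of $u$, for each real $t$ we get
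$$\sum_{\kappa+l=t}c_{\kappa l}=0,\qquad\sum_{\kappa+l=t}l\,c_{\kappa l}=0.$$
These equations force all coefficients in a group to vanish if the group has at most two monomials.

In case (1), $\kappa=jb/a$ with $0\le j<2a$. Members of a group have congruent $j$ modulo $a$, so there are at most two. In case (2), two members of a group would put $1$ in the rational span of $\theta_1,\dots,\theta_m$, which is excluded. In both cases $f=0$.

*Step 2: an interior point.* Let $\Phi$ list the nonconstant monomials, and let $\mu$ be uniform on the diagonal of $Q$. Then $\int\Phi\,d\mu$ is interior to the convex hull of $\Phi(Q)$. Otherwise a supporting hyperplane would give a nonzero $f\ge0$ on $Q$ with $\int f\,d\mu=0$, contrary to Step 1.

*Step 3: the pair.* The atomic parts in Definition 3 agree on $u^\kappa v^l$ for $l\le1$. For $l\ge2$ they differ by $(1-\omega)(3^{l-1}-1)$. Take $s$ large, $\omega=s^{-3/2}$ and $L=2s$.

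We need a probability measure $\mu'$ on $Q$ whose moments equal those of $\mu$ for $l\le1$, and are smaller by
$$\frac{(1-\omega)(3^{l-1}-1)}{\omega s^{\kappa+l}}=O(s^{-1/2})$$
for $l\ge2$. Step 2 provides one when $s$ is large. Let $\mu_0$ and $\mu_1$ be $\mu$ and $\mu'$ dilated by $s$. ∎

### B.2 Proof of Theorem 1

**Lower Bound.** Use Lemma 4(1), with $\theta_-=b/a$, $\theta_+=1$ and $H=1/\lambda$. The left side of (3) is a constant times $k\varepsilon^{4b}\lambda^{2a+2b-1}$. Choose $\lambda$ to be a small constant times $(k\varepsilon^{4b})^{-1/(2a+2b-1)}$. For $k\ge\varepsilon^{-C}$ with $C$ large, the other conditions of Lemma 3 hold, and the bound follows.

**Upper Bound.** Choose $n=\lambda k$ so that $A=k\varepsilon^{4b}\lambda^{2a+2b-1}$ is a large constant. For large $C$ we have $\lambda\le\varepsilon^{2a}$. Put
$$F_i(c)=y_i^b-cx_i^a,\qquad S(c)=\sum_iW_iF_i(c)^2=\mathbb E[\widehat S(c)\mid W].$$
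We use the standard Poisson bound $\mathbb E(1+Y_i^{(0)})^r\lesssim(1+y_i)^r$, valid for each fixed integer $r$ of either sign.

*Step 1: the honest service.* Here $y_i^b=c^*x_i^a$ with $c^*=n^{b-a}(\sum_ip_i^{a/b})^{-b}$. Since $\sum_ip_i^{a/b}\ge k^{1-a/b}$, we have $c^*\le\bar c$. Also $S(c^*)=0$.

*Step 2: the substitute.* For any $c$, the vector $\rho_i=(cx_i^a)^{1/b}$ equals $nt\,p_{a/b}(i)$ for some $t\ge0$. Comparing total masses gives $|1-t|\le\|q-tp_{a/b}\|_1$, and hence $\|q-p_{a/b}\|_1\le2\|q-tp_{a/b}\|_1$. Thus $d_i=|y_i-\rho_i|$ has sum at least $\varepsilon n$.

The indices with $d_i\ge\varepsilon\lambda/2$ contribute at least $\varepsilon n/2$ to this sum. For them,
$$|F_i(c)|\ge d_i\max(y_i,\rho_i)^{b-1}\ge d_i\max(y_i,\varepsilon\lambda/2)^{b-1}.$$
By Cauchy–Schwarz,
$$(\varepsilon n/2)^2\le S(c)\sum_iW_i^{-1}\max(y_i,\varepsilon\lambda/2)^{2-2b}.$$
The last sum does not depend on $c$. Splitting at $y_i=1$ bounds its mean by $\lesssim k(\varepsilon\lambda)^{2-2b}+n\lesssim k(\varepsilon\lambda)^{2-2b}$. By Markov's inequality, for small enough $\tau_0$, with probability at least $0.99$ we have $S(c)\ge4\tau$ for all $c$.

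*Step 3: the variance.* This step holds for all $p,q$ and all $c\le\bar c$. Let $V_i$ be the variance of $(Y_i^{(1)})_b-c(X_i^{(1)})_a$. A Poisson variable $X$ with mean $x$ satisfies
$$\mathrm{Var}\,(X)_a=\sum_{j=1}^a\binom aj^2j!\,x^{2a-j}\lesssim x^a+x^{2a-1}.$$
We have $cx_i^a\le y_i^b+|F_i|$ and $c^2x_i^{2a-1}=c^{1/a}(cx_i^a)^{2-1/a}$. Consequently
$$V_i\lesssim g_i+\bar c\,|F_i|+\bar c^{1/a}|F_i|^{2-1/a},\qquad g_i=\bar c\,y_i^b+y_i^{2b-1}+\bar c^{1/a}y_i^{2b-b/a}.$$

For $y_i\le1$, we have $\mathbb E\,W_i^2g_i^2\lesssim\bar c^2y_i$. For $y_i>1$, we have $\mathbb E\,W_i^2g_i^2\lesssim\bar c^2+\bar c^{2/a}y_i^{2-2b/a}$. Now use $\sum_iy_i=n$, Markov's inequality and $W_i\le1$. With probability at least $0.99$, for all $c$,
$$\sum_iW_i^2V_i^2\lesssim\bar c^2n+\bar c^{2/a}n^{2-2b/a}+\bar c^2S+\bar c^{2/a}S^{2-1/a}.\tag{4}$$

Put $A'=\varepsilon^{2a}n\lambda^{2a-1}$. Since $\lambda\le\varepsilon^{2a}$, we have $A'\ge n\lambda^{2a}\ge A$. Substituting the definitions in (1) gives
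$$\frac{\bar c^2n}{\tau^2}\lesssim\frac1A,\qquad\frac{\bar c^{2/a}n^{2-2b/a}}{\tau^2}\lesssim(A')^{-2b/a},\qquad\frac{\bar c^2}{\tau}\lesssim\frac1{A'}.$$
So (4) is at most $\xi^2(S+\tau)^2$, where $\xi\le1$ can be made arbitrarily small by increasing $A$. The two factors in $\widehat S$ are independent, so
$$\mathrm{Var}(\widehat S\mid W)=\sum_iW_i^2(2F_i^2V_i+V_i^2)\le2S\max_iW_iV_i+\sum_iW_i^2V_i^2\le3\xi(S+\tau)^2.$$

*Step 4: the decision.* Given $W$, apply Lemma 1 to $\widehat S-S$ with $U=S+\tau$. For small $\xi$, with probability at least $0.99$ we have $|\widehat S-S|\le(S+\tau)/2$ for all $c\le\bar c$.

An honest service then has $\widehat S(c^*)\le\tau/2$. A substitute has $\widehat S(c)\ge3\tau/2$ for all $c\le\bar c$. Truncating the Poisson samples at total size $O(n)$ adds an error of at most $0.01$. ∎

### B.3 Proof of Theorem 2

Fix any $D\ge2$. Apply Lemmas 4(2) and 3 with $H=L^2$ and $\lambda$ a small constant times $k^{-1/D}$. This gives $N\gtrsim_Dk^{1-1/D}$ for large $k$, and the lower bound follows because $D$ is arbitrary.

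For the upper bound, rescale so that $\min\mathcal G=1$, and put $p=p_1$. Fix a small $\xi>0$. By Bernstein's inequality, $O(\xi^{-2}k\log k)$ samples give empirical frequencies with $|\hat p_i-p_i|\le\xi(p_i+1/k)$ for all $i$, with high probability. The same holds for $q$. Uniformly over $\beta\in I$,
$$\sum_i|\hat p_i^\beta-p_i^\beta|\lesssim\xi\Big(\sum_ip_i^\beta+k^{1-\beta}\Big)\le2\xi\sum_ip_i^\beta.$$
Thus $q$ and all the $p_\beta$ are learned to within $\varepsilon/5$ in total variation. Reject when the estimated distance from $q$ to the family exceeds $\varepsilon/2$. ∎

### B.4 Proof of Theorem 3(1)

Assume $\eta<1/3$. Divide $I$ into equal windows of a small constant length $w\le\min(1,\beta_-)/2$. In expressions $k^{O(w)}$, the implied constant depends only on $I$, and $k$ is large in terms of $w$.

Put $d=\lceil5\log_2k\rceil$ and $M=\lceil d/w\rceil$. In each window place $M+1$ equally spaced cells $\beta_0<\dots<\beta_M$, including the endpoints. There are $O_w(\log k)$ cells in total.

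*Step 1: interpolation.* We use the theorem of Coppersmith and Rivlin (1992). There are absolute constants $C_1,C_2$ such that a polynomial of degree at most $d$, bounded by $1$ at $M+1\ge2d+1$ equally spaced points, is bounded by $C_1e^{C_2d^2/M}$ on the interval they span. Lemma 2 therefore applies with $\Lambda=k^{O(w)}$.

First shift the logits so that $\max_iz_i=0$. Then $\log Z$ is convex and nonincreasing, with values in $[0,\log k]$. It follows that
$$-\frac{\log k}{\beta}\le(\log Z)'(\beta)\le0,\qquad \|p_\beta\|_\infty=\frac1{Z(\beta)},\qquad\|\partial_\beta p_\beta\|_1\le\frac{2\log k}{\beta}.\tag{5}$$

For a given window, shift the logits again so that $Z(\beta_0)=Z(\beta_1)$. This subtracts from $(\log Z)'$ its average over $[\beta_0,\beta_1]$, so $|(\log Z)'|\le2\log k/\beta_-$ for $\beta\ge\beta_-/2$. Put
$$f(\beta)=e^{\beta z}/Z(\beta_0),\qquad \zeta_j=\log\big(Z(\beta_j)/Z(\beta_0)\big).$$
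On the disc of Lemma 2, the norm $\|f(\beta)\|_1=Z(\mathrm{Re}\,\beta)/Z(\beta_0)$ lies between $k^{-O(w)}$ and $k^{O(w)}$. Also $f(\beta_j)=e^{\zeta_j}p_{\beta_j}$.

Given $\beta$ in the window and a guess $\zeta'$, let $\gamma_j$ be proportional to $\ell_j(\beta)e^{\zeta'_j}$, normalized to have sum one. Suppose that $\Delta=\|\zeta'-\zeta\|_\infty\le3k^{-1/16}$. Lemma 2 shows that $\sum_j\ell_j(\beta)e^{\zeta_j'}p_{\beta_j}$ is within $k^{O(w)}(\Delta+k^{-5})$ of $f(\beta)$. For small $w$, dividing by the total mass gives
$$\Gamma\le k^{O(w)},\qquad\Big\|p_\beta-\sum_j\gamma_jp_{\beta_j}\Big\|_1\le k^{O(w)}(\Delta+k^{-5}).\tag{6}$$

*Step 2: rough normalizing constants.* Put
$$\pi_{ij}=\langle p_{\beta_i},p_{\beta_j}\rangle=\frac{Z(\beta_i+\beta_j)}{Z(\beta_i)Z(\beta_j)}.$$
Because the cells are equally spaced,
$$\zeta_0=\zeta_1=0,\qquad\zeta_{j+1}-2\zeta_j+\zeta_{j-1}=\log(\pi_{jj}/\pi_{j-1,j+1}).$$

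For $|i-j|\le2$, estimate $\pi_{ij}$ by the fraction of matching pairs between two independent samples of size $n_0=\lceil k^{2/3}\rceil$. The relative variance is at most
$$\frac1{n_0^2\pi_{ij}}+\frac{\|p_{\beta_i}\|_\infty+\|p_{\beta_j}\|_\infty}{n_0\pi_{ij}}.$$
The two distributions order the outcomes in the same way. Hence $\pi_{ij}\ge1/k$ and $\pi_{ij}\ge\|p_{\beta_i}\|_\infty\|p_{\beta_j}\|_\infty$. By (5), the two maxima agree up to a constant factor, so each is $O(\sqrt{\pi_{ij}})$. The relative variance is therefore $O(k/n_0^2+\sqrt k/n_0)=O(k^{-1/6})$.

By Chebyshev's inequality and a union bound, all $O(\log k)$ estimates have relative error at most $k^{-1/15}$ with probability $1-o(1)$. Summing the second differences gives, in every window, an estimate with
$$\|\hat\zeta-\zeta\|_\infty\lesssim M^2k^{-1/15}=o(k^{-1/16}).$$
We condition on this event. The verifier accepts if any of its quantities is undefined.

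*Step 3: candidates.* In each window, let $\beta$ range over a $k^{-3}$-net. Let $\zeta'$ range over the points of $k^{-3}\mathbb Z^{M+1}$ within $2k^{-1/16}$ of $\hat\zeta$ in the maximum norm. This gives $e^{O(\log^2k)}$ virtual cells.

Suppose that the service is honest. By (5) and (6), some candidate is within $k^{-2}$ of $q$ in $\ell_1$. For this candidate, (2) gives $\|Q_\gamma-P_\gamma\|_1\le k^{-2}$.

Suppose instead that $q$ is $\varepsilon$-far from all authorized distributions. By (6), every candidate is within $\varepsilon$ of some $p_\beta$ in $\ell_1$. So (2) gives $\|Q_\gamma-P_\gamma\|_1\ge\varepsilon k^{-O(w)}$ for every candidate.

*Step 4: testing.* On fresh data, run the tester of Chan et al. (2014), stated in Section 2.2, on each pair $(Q_\gamma,P_\gamma)$ at this separation. Take a majority over $O(\log^2k)$ repetitions. Then its error probability is at most $1/k$ divided by the number of candidates. All candidates may share the same data, and the budget is $k^{2/3+O(w)}\le k^{2/3+\eta}$ for small $w$.

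A union bound shows that a substitute refutes every candidate with probability $1-o(1)$. For the good candidate of an honest service, replacing $Q_\gamma$ by $P_\gamma$ changes the law of fewer than $k$ samples by at most $1/k$. That candidate survives with probability $1-o(1)$. ∎

### B.5 Proof of Theorem 3(2)

Let the cells be $\beta_1,\dots,\beta_m\in I$ with $m\ge1$, and put $I'=[\beta_-,\min(\beta_+,2\beta_-)]$. By Chebyshev's bound for monic polynomials, some $\beta\in I'$ has $\prod_j|\beta-\beta_j|\ge(|I'|/4)^m$. For this $\beta$,
$$\tfrac12\le\theta_j\le\vartheta,\qquad\prod_{j=1}^m|1-\theta_j|\ge e^{-O(m)}.$$
We construct a masking pair of order $3$ and size $e^{O(m)}$.

*Step 1: a perturbation orthogonal to the cells.* Put $M=m+1$ and expand in partial fractions:
$$r(t)=\frac{t\prod_{j=1}^m(t-\theta_j)}{\prod_{i=0}^M(t+2+i/M)}=\sum_{i=0}^M\frac{c_i}{t+2+i/M}.$$
The residues satisfy $|c_i|\le(3+\vartheta)^MM^M/(i!\,(M-i)!)$. Hence $\sum_i|c_i|\le(2e(3+\vartheta))^M$. Also $|r(1)|\ge e^{-O(m)}$.

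The function $g_0(u)=\sum_ic_iu^{1+i/M}$ satisfies $\int_0^1u^tg_0(u)\,du=r(t)$ for $t\ge0$. With the appropriate sign, $g=\pm g_0/\sum_i|c_i|$ therefore has
$$|g(u)|\le u,\qquad\int_0^1g=\int_0^1u^{\theta_j}g=0\quad(1\le j\le m),\qquad\kappa:=\int_0^1ug\ge e^{-O(m)}.$$
Note that $\kappa\le1/3$.

*Step 2: the pair.* Let $u$ be uniform on $(0,1]$ and set $v=u-tg(u)\in[0,2]$, where $t\in[0,\kappa]$. The law of $u$ and the means of $v$ and $vu^{\theta_j}$ do not depend on $t$. The mean of $v^2$ falls by $2t\kappa-t^2\int g^2$. By continuity, this decrease can take any value in $[0,\kappa^2]$.

Put $s=4/\kappa^2$, $L=2s$ and $\omega=1/L$. Choose $t$ so that the decrease equals $2(1-\omega)/(\omega s^2)$, which is at most $\kappa^2$. Let $\mu_0$ be the law of $(su,su)$ and $\mu_1$ the law of $(su,sv)$.

Among monomials of degree at most two, the atomic parts in Definition 3 differ only on $v^2$, by $2(1-\omega)$. The chosen decrease cancels this difference. So we have a masking pair of order $3$ with $L=e^{O(m)}$.

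*Step 3: the budget.* Take $\lambda=10k^{\eta-1/3}$ and $H=\lambda^{-1/\vartheta}$, so that $\lambda H^{\theta_+}\le1$. If $m\le c\log k$ with $c$ small, then $H\ge L^2$. Since $\theta_-\ge1/2$, the left side of (3) is at most
$$e^{4(m+1)}kH\lambda^3(L^2/H)^{3/2}=e^{O(m)}\,k\,\lambda^{3+1/(2\vartheta)}.$$
The factor $k\lambda^{3+1/(2\vartheta)}$ decays as a power of $k$ exactly when $\eta<1/(18\vartheta+3)$. For small $c$, this decay outweighs $e^{O(m)}$. Lemma 3 gives $N>k^{2/3+\eta}$. ∎

### B.6 Proof of Proposition 1

Divide $I$ into $\lceil|I|\sqrt{T\bar v}\rceil$ equal windows, each of length at most $1/\sqrt{T\bar v}$. Take a complex $\beta=\beta'+is$ in the disc of Lemma 2. In any context,
$$\frac{|Z(\beta)|}{Z(\beta')}=\big|\mathbb E_{\beta'}e^{is(z-\mathbb E_{\beta'}z)}\big|\ge1-\frac{s^2\bar v}2\ge1-\frac1{2T}.$$
Each next-token kernel thus extends holomorphically, with $\ell_1$ norm at most $(1-1/(2T))^{-1}$. Summing over transcripts one step at a time gives $\|p_\beta\|_1\le(1-1/(2T))^{-T}\le2$.

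Put $d=\lceil\log_2(3K/\delta)\rceil$ and place $4d$ Chebyshev nodes in each window. In the angular variable, every point is within $\pi/(8d)$ of a node. Bernstein's inequality for trigonometric polynomials then gives $\Lambda\le(1-\pi/8)^{-1}<2$.

Apply Lemma 2 with $f(\beta)=p_\beta$ and $\gamma=\ell(\beta)$. It yields $\Gamma\le3/2$ and a total-variation error of at most $3\cdot2^{-d}\le\delta/K$. For $q=p_\beta$, equation (2) shows that $K$ draws from $Q_\gamma$ are within $\delta$ of $K$ draws from $P_\gamma$ in total variation. ∎

## C Discussions on the Closest Prior Work

**Contract Calibration.** Contracts, cells, and rejection only after every cell is refuted are taken from Lu et al. (2026). Their grid bound applies to any parameter with a suitable bound on Kullback–Leibler divergence. Our improvement uses the analytic form of temperature scaling.

**Upper-bound Techniques.** Falling-factorial estimators are standard (Acharya et al., 2017), as is damping frequent outcomes by observed counts (Chan et al., 2014; Diakonikolas and Kane, 2016). Aliakbarpour et al. (2019) minimize a quadratic statistic over an unknown scalar. Interpolating sampled distributions with signed weights is known in particle physics as morphing (Baak et al., 2015). Lemma 1 is Auerbach's maximal-determinant argument.

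**Lower-bound Techniques.** Hiding rare outcomes behind frequent ones goes back to Batu et al. (2013) and P. Valiant (2011). Moment matching for Poisson mixtures follows P. Valiant (2011) and Wu and Yang (2019). The partial fractions in Appendix B.5 are a familiar device from Müntz approximation. To our knowledge, the rate in Theorem 1 for $a>b$, the lower bound of Theorem 2 and the cell count in Theorem 3 are new.

## D Potential Limitations and Future Directions

The results are worst-case, and we report no experiments. The constants in Theorem 1 depend on $a$ and $b$, so its exponents need not predict costs at present vocabulary sizes when $a+b$ is large. Theorems 1–3 concern one probe and pure temperature scaling, without top-$p$ truncation. We do not determine the cost of a rational temperature hotter than a single calibrated cell. Finally, the verifier of Theorem 3(1) runs in quasi-polynomial time, and we leave open whether a polynomial-time verifier can match its budget and its number of cells.
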